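# Uniform Oracle Efficiency from External Least Squares Regressions on Random Covariate Subsets: A Sharp Threshold at One Eighth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

External summaries can be integrated with oracle efficiency when some come from other populations, but the usual guarantees hold only at fixed biases. We determine how many invalid studies can be tolerated uniformly over the biases when each study reports, with negligible error, a least squares regression on a subset of $p\ge4$ covariates. The internal model is regular and has generic second moments. The $K$ subsets are either all $2^p$ subsets or at least $3p$ uniformly random ones, in which case the results hold with probability tending to one as $K$ grows. Let $\kappa\approx K/4$ be the number of studies using the rarest pair of covariates, and let $s$ be a known bound on the number of invalid studies. If $2s<\kappa$, one estimator attains the oracle variance uniformly. If $2s\ge\kappa$, none does, provided the studies using that pair contribute to the oracle's efficiency. For exact reports and $s<0.14K$, we find the local minimax risk exactly.

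## 1. Introduction

A small study with individual-level data can often be strengthened by regression results published from large studies. When the populations agree, constrained maximum likelihood (CML) does this efficiently (Qin 2000; Chatterjee et al. 2016). Zhai and Han (2022) allowed the populations to differ. They showed that a penalized CML estimator is as efficient as an oracle that knows which studies are valid. Later work accounts for external sampling error and for general functionals (Hu et al. 2022; Zhai and Han 2024).

These oracle properties are pointwise. The internal data cannot reliably detect a bias of order $n^{-1/2}$, and consistent selection has a poor worst case (Leeb and Pötscher 2008). With unrestricted biases there are strong limits on what honest inference can gain (Armstrong and Kolesár 2021; Chen et al. 2025; Meng and Li 2026). Bounding the number of invalid sources helps when all sources estimate a common parameter (Kang et al. 2016; Wang, Wang, and Miao 2023; You, Yi, and Cao 2026). Studies that adjust for different covariates, however, estimate different parameters. Kundu, Tang, and Chatterjee (2019) combine such studies, but assume a common population.

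The theory of Zhai and Han requires an invertible covariance matrix for the moment constraints. Their discussion singles out the case of many studies, some invalid and some redundant, as a harder problem. We show that for least squares regressions this redundancy makes a uniform oracle property possible, and we find its exact limit. The results assume a regular internal model, generic moments, and complete or uniformly random covariate subsets.

First, two populations that differ in one subset regression differ in at least a quarter of them. Apart from a rescaling, the only way to come close to a quarter is to change a single covariance. This remains true, with high probability for large $p$, among just $3p$ random subsets, although then no two models are even nested.

Second, if the number of invalid studies is below half the number that use the rarest pair of covariates, the external reports correct one another. The oracle variance is then attained uniformly, with no separation condition on the biases and no penalty parameter.

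Third, no estimator tolerates more invalid studies, unless the studies using that pair are of no value to the oracle. The threshold is about $K/8$. Last, for exact reports we compute the local minimax risk on both sides of the threshold, up to $0.14K$ invalid studies.

The principle that $s$ errors can be corrected when any $2s$ erasures can is classical (see Candès and Tao 2005; Halder et al. 2025). Our contribution is to find the distance of the code formed by subset regressions, classify its lightest words, and derive the resulting efficiency bounds. To our knowledge these results are new. The value $1/4$ is also the relative distance of the second-order Reed–Muller code (MacWilliams and Sloane 1977). Our Lemma 1 is a case of Bézout's inequality and extends a lemma of Odlyzko (1988) for the Boolean cube. The hyperplane relations we use have a counterpart for ecological equilibria in Maynard, Miller, and Allesina (2020). Proofs are in the Appendix.

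## 2. The Proposed Method

### 2.1. Setting and Notation

The internal study observes $n$ independent copies of $(Y,X,Z)$, where $X\in\mathbb R^p$ and $p\ge4$. The conditional density of $Y$ is $f(y\mid x,z;\beta)$, and the covariate distribution is unrestricted. The target is $\beta$. Write
$$\omega=(\mu,\nu,\Sigma,c)=\big(EX,\ EY,\ \operatorname{var}X,\ \operatorname{cov}(X,Y)\big),$$
regarded as a vector, with $\Sigma$ positive definite.

For $S\subseteq[p]=\{1,\dots,p\}$, let $\theta_S(\omega)=(a_S,b_S)$ be the intercept and slopes of the least squares regression of $Y$ on $X_S$. We pad $b_S$ with zeros so that it lies in $\mathbb R^p$. The regression need not be correctly specified. For $b$ supported on $S$, the normal equations say that $\theta_S(\omega)=(a,b)$ exactly when
$$A_S(b)\,\omega:=\big(\nu-\mu^Tb,\ (c-\Sigma b)_S\big)=(a,0).\tag{1}$$
These equations are linear in $\omega$.

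External study $k\in[K]$ uses the subset $S_k$ and reports $t_k=(a_k,b_k)$. The list of subsets is the *design*. The study is *valid* if $t_k=\theta_{S_k}(\omega)$. At most $s$ studies are invalid, and their reports are arbitrary. The design is fixed as $n\to\infty$.

For a perturbation $u$ of $\omega$, put
$$D(u)=\{k:A_{S_k}(b_{S_k})\,u\ne0\}.$$
By (1), $D(\omega'-\omega)$ is exactly the set of studies whose regressions differ under $\omega$ and $\omega'$.

Two perturbations play a special role. The rescaling $z=z(\omega)=(0,0,\Sigma,c)$ changes no regression, so reports can at best determine the line $L(\omega)=\omega+\operatorname{span}(z)$. For $i\ne j$, the perturbation
$$u_{ij}=(0,\,0,\,e_ie_j^T+e_je_i^T,\,0)$$
changes one covariance and can affect only studies that use both $X_i$ and $X_j$. Let $K_{ij}$ be the number of these studies. Call $u$ *elementary* if it belongs to some $\operatorname{span}(z,u_{ij})$, and define
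$$\kappa=\min_{i\ne j}K_{ij},\qquad d=\min\{|D(u)|:u\text{ is not elementary}\}.$$

### 2.2. The Oracle Variance

Let $P_0$ be the true distribution, with parameters $\beta_0$ and $\omega_0$. Unless stated otherwise, $z$ and $d$ are evaluated at $\omega_0$.

Let $\phi$ list the distinct components of $X$, $Y$, $XX^T$ and $XY$, and put $\bar\phi(X,Z;\beta)=E_\beta(\phi\mid X,Z)$. Since $\omega$ is a smooth invertible function of $E\phi$, the sample mean of $\bar\phi(X,Z;\hat\beta_{\rm MLE})$ gives an internal estimator $\hat\omega$.

**Assumption 1.**

(i) The model is differentiable in quadratic mean at the interior point $\beta_0$. Its information $\mathcal I$ is nonsingular and consistently estimable, and the MLE is asymptotically linear and efficient.

(ii) Near $\beta_0$, $\bar\phi$ is continuously differentiable in $\beta$, and it and its derivative are bounded by a square-integrable function.

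(iii) The asymptotic variance $W$ of $\hat\omega$ is nonsingular.

Under Assumption 1,
$$\sqrt n(\hat\beta_{\rm MLE}-\beta_0,\ \hat\omega-\omega_0)\xrightarrow{d}(\zeta+B\xi,\ \xi),\tag{2}$$
for a matrix $B$ and independent $\xi\sim N(0,W)$ and $\zeta\sim N(0,V_0)$, where $V_0=\mathcal I^{-1}-BWB^T$. The plug-in estimators $\hat B$ and $\hat W$ are consistent. We use the inner product $\langle u,v\rangle=u^TW^{-1}v$ on perturbations.

A known set of valid studies confines $\omega-\omega_0$ to a linear space $\mathcal N\ni z$. If $\Pi_{\mathcal N}$ is the orthogonal projection onto it, the oracle variance is
$$V_0+B\Pi_{\mathcal N}WB^T.\tag{3}$$
After redundant constraints are dropped, this agrees with equation (7) of Zhai and Han (2022) whenever the latter is defined (Appendix A.2). Its smallest possible value is
$$V_*=V_0+Bzz^TB^T/\langle z,z\rangle .$$
The oracle has variance $V_*$ whenever fewer than $\min(\kappa,d)$ studies are invalid.

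### 2.3. Two Estimators

For a line $L$, let $\hat\omega_L$ be its nearest point to $\hat\omega$ in the norm given by $\hat W^{-1}$, and let $\hat d_L$ be the distance. Both estimators have the form
$$\hat\beta=\hat\beta_{\rm MLE}-\hat B(\hat\omega-\tilde\omega).\tag{4}$$

The *trimmed estimator* applies least trimmed squares (Rousseeuw 1984) to the external reports alone. Let $\omega^\dagger$ solve
$$\min_{\omega:\ \operatorname{tr}\Sigma=1}\ \ \min_{|\mathcal V|=K-s}\ \sum_{k\in\mathcal V}\|A_{S_k}(b_k)\,\omega-(a_k,0)\|^2,\tag{5}$$
where $\Sigma$ is only required to be symmetric. Take $\tilde\omega=\hat\omega_{L(\omega^\dagger)}$.

The *weighted estimator* lists the distinct lines $L(\omega')$, with $\Sigma'$ positive definite, that reproduce at least $K-s$ reports. It takes $\tilde\omega$ to be the average of the points $\hat\omega_L$ with weights proportional to $\exp(-n\hat d_L^2/2)$. If the list is empty or infinite, it returns the MLE.

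## 3. Redundancy among Subset Regressions

Write $r(b)=c-\Sigma b$. The slope vectors of all valid studies that use $X_i$ lie on the hyperplane $r_i(b)=0$, and the symmetry of $\Sigma$ links these $p$ hyperplanes. To quantify this redundancy we exclude some coincidences.

**Assumption 2.** At $\omega_0$:

(i) $b_{S,i}\ne0$ whenever $i\in S$;

(ii) $b_{S,i}\ne b_{T,i}$ whenever $S\ne T$ and $i\in S\cap T$;

(iii) no entry of $\Sigma$ is zero.

Each condition requires that a nonzero rational function not vanish. For (i), evaluate at $\Sigma=I$ and $c=\mathbf 1$. For (ii), also perturb $\Sigma_{ij}$ for some $j\in S\triangle T$. Thus Assumption 2 holds on an open set of full Lebesgue measure.

**Theorem 1 (Redundancy).** Let Assumption 2 hold.

(a) If each of the $K=2^p$ subsets is used once, then $\kappa=K/4$ and $d\ge5K/16$.

(b) There are an absolute constant $C_0$ and, for each $p$, a Lebesgue null set $\mathcal E_p$ with the following property. Let $S_1,\dots,S_K$ be independent uniform subsets of $[p]$. Suppose that $K\ge C_0p$, or that $K\ge3p$ and $\omega_0\notin\mathcal E_p$. Then, with probability at least $1-C_0e^{-K/C_0}$,
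$$0.24K\le K_{ij}\le0.26K\ \text{ for all }i\ne j,\qquad d\ge0.28K.\tag{6}$$

By Assumption 2(i), $|D(u_{ij})|=K_{ij}$. Under (6), the minimum distance between two different consistent sets of reports, one of them generated by $\omega_0$, is therefore exactly $\kappa$. This number can be read from the design. For random designs with $K\ge3p$, Hoeffding's inequality gives $\kappa/K\to1/4$ in probability as $K\to\infty$.

The order $p$ in part (b) cannot be improved. Any $p$ slope vectors lie on a hyperplane $g_0=g^Tb$, and $u=(g,g_0,0,0)$ shows that $d\le K-p$.

Some nondegeneracy is also needed. If $\Sigma$ is tridiagonal and $c=e_1$, then $b_{S,p}=0$ unless $S=[p]$. Changing $\Sigma_{pp}$ then affects at most one of the $2^p$ regressions.

## 4. Asymptotic Properties

### 4.1. Uniform Oracle Efficiency

Call a sequence $P_n$ in the internal model, with parameters $(\beta_n,\omega_n)$, *local* if $\omega_n\to\omega_0$ and, under $P_n$, $(\hat B,\hat W)\to(B,W)$ in probability and (2) holds with centering $(\beta_n,\omega_n)$. Appendix A.2 constructs the usual least favorable submodel $\{P_\tau\}$ through $P_0$. Every sequence in it with $\tau_n=O(n^{-1/2})$ is local.

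**Theorem 2 (Uniform Oracle Efficiency).** Let Assumptions 1 and 2 hold, and let $2s<\min(\kappa,d)$. Take any local sequence and any possibly random reports, at least $K-s$ of which are within $o_p(n^{-1/2})$ of $\theta_{S_k}(\omega_n)$. Then the trimmed estimator satisfies
$$\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}N(0,V_*).$$
Under $P_0$, if at least $K-s$ reports are exactly valid, then $\omega^\dagger$ reproduces precisely the valid reports.

The remaining reports may drift at any rate and may depend on the internal data. Wald intervals for contrasts with positive oracle variance are therefore asymptotically valid uniformly over the biases.

### 4.2. The Lower Bound

Fix a contrast $\eta^T\beta$. The local risk of an estimator sequence $T$ is
$$R_s(T)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup_{\|\tau\|\le M/\sqrt n}\ \sup_t\ E_\tau\min\{n(\eta^TT_n-\eta^T\beta_\tau)^2,\ M\},$$
where $t$ ranges over reports with at most $s$ invalid under $P_\tau$.

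Let $\tilde u_{ij}$ be a unit vector in $\operatorname{span}(z,u_{ij})$ orthogonal to $z$, and put
$$\Lambda_{ij}=(\eta^TB\tilde u_{ij})^2.$$
Under Assumption 2 and (6), formula (3) shows that $\Lambda_{ij}$ is the increase in the oracle variance of the contrast when all studies using both $X_i$ and $X_j$ are removed. Finally, with $N$ standard normal, let
$$\rho(x)=x^2E\{1-\tanh(x^2+xN)\}^2,\qquad \rho_*=\sup_x\rho(x).$$
Here $\rho(x)$ is the Bayes risk for a normal mean equal to $\pm x$ with equal probability (see Casella and Strawderman 1981). Numerically, $\rho_*$ is about $0.48$.

**Theorem 3 (Lower Bound).** Let Assumption 1 hold. For any design, any pair with $K_{ij}\le2s$, and any estimator sequence $T$,
$$R_s(T)\ge\eta^TV_*\eta+\rho_*\Lambda_{ij}.$$
The bound holds even if at most $\lceil K_{ij}/2\rceil$ studies are invalid and they all report exact coefficients from a single population in the internal model.

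### 4.3. Exact Risk and the Threshold

**Theorem 4 (Exact Minimax Risk).** Let Assumptions 1 and 2 hold, and let $2s<\min(d,4\kappa/3)$. Then
$$\min_TR_s(T)=\eta^TV_*\eta+\rho_*\max_{K_{ij}\le2s}\Lambda_{ij},\tag{7}$$
where an empty maximum is zero. The weighted estimator attains the minimum for all $\eta$ simultaneously.

The complete design satisfies (6), and (6) implies $\kappa<d$ and $\min(d,4\kappa/3)\ge0.28K$. The theorems therefore combine as follows.

**Corollary 1 (Sharp Threshold).** Under Assumptions 1 and 2 and (6), formula (7) holds for every $s<0.14K$. If $\Lambda_{ij}>0$ for a pair with $K_{ij}=\kappa$, then for every $s$ the risk $\eta^TV_*\eta$ is attainable if and only if $2s<\kappa$. For the complete design, this condition is $s<K/8$.

The failure occurs already with $\lceil\kappa/2\rceil$ invalid studies, where the oracle still has variance $V_*$. The excess risk is thus due entirely to not knowing which studies are valid.

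The next result verifies the condition on $\Lambda_{ij}$ in a standard case.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose the internal model is a normal linear regression containing an intercept and $X$, and that $E(Y\mid X)$ is linear under $P_0$. Then $B\tilde u_{ij}\ne0$ for every pair. Hence $\Lambda_{ij}>0$ for all $\eta$ outside a hyperplane, and in particular for some coordinate of $\beta$.

## 5. Discussion

We assume more than Zhai and Han (2022) in that the number of invalid studies is bounded, and in return the oracle property is uniform. The bound needs no tuning, since one can take the largest $s$ with $2s<\kappa$. The worst case arises when half of the studies using one pair of covariates come from a population with a slightly different covariance for that pair. A valid majority is then far from sufficient.

Several questions remain open. The argument rests on the linearity of (1) and does not cover logistic external models. The constant $C_0$ from our proof is very large, so Theorem 1(b) should be read asymptotically, although for a given design $d$ is determined by finitely many rank computations. We do not know the smallest constant that can replace 3 in $K\ge3p$, and we do not determine the minimax risk beyond the range of Theorem 4. Finally, both estimators involve a combinatorial search, for which we give no fast algorithm.

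## Appendix: Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** Under Assumption 2(i), an affine subspace of dimension $m$ contains $b_S$ for at most $2^m$ sets $S$.

*Proof.* If $j\in S$, then $r_j(b_S)=0$ and $b_{S,j}\ne0$. If $j\notin S$, then $b_{S,j}=0$ and $r_j(b_S)\ne0$, since otherwise $b_{S\cup\{j\}}=b_S$ would violate Assumption 2(i). In particular the points are distinct, which settles $m=0$.

Suppose a subspace $L$ contains $b_S$ and $b_T$, with $j\in S\setminus T$. Both $L\cap\{b_j=0\}$ and $L\cap\{r_j=0\}$ are proper affine subspaces of $L$. Together they contain all the slope vectors in $L$, so induction completes the proof. ∎

If an affine function $\ell$ is not a multiple of $r_i$, then $\{\ell=r_i=0\}$ has dimension at most $p-2$. Lemma 1 gives, for uniform $S$,
$$\Pr\{i\in S,\ \ell(b_S)\ne0\}\ge1/4.\tag{8}$$

Let $F_i=\{k:i\in S_k\}$ and $N_i(\ell)=\#\{k\in F_i:\ell(b_{S_k})\ne0\}$. For $0\le\epsilon\le10^{-4}$ and an integer $m$, consider three properties.

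- **(P1)** Every membership pattern on $q\le3$ covariates occurs in a fraction of the studies within $\epsilon$ of $2^{-q}$.
- **(P2)** For every $i$, $N_i(\ell)\ge(1/4-\epsilon)K$ whenever $\ell$ involves at most $m$ coordinates and is not a multiple of $r_i$.
- **(P3)** For every $i$, $N_i(\ell)\ge0.16K$ whenever $\ell$ is not a multiple of $r_i$.

**Lemma 2.** Let Assumption 2, (P1) and (P2) hold. If $m\ge p$, then $d\ge(5/16-2\epsilon)K$. If $1000\le m<p$ and (P3) holds, then $d\ge0.28K$.

*Proof.* We begin with two counting bounds for a set $D\subseteq[K]$.

If $|D\cap F_i|\ge(1/4-\epsilon)K$ for three indices, the sum of the three counts is at most $2|D|+(1/8+\epsilon)K$ by (P1). Hence
$$|D|\ge(5/16-2\epsilon)K.\tag{9}$$

Suppose instead that $|D\cap F_i|\ge0.16K$ for $m\ge1000$ indices. Put $\chi_{ki}=2\cdot1\{i\in S_k\}-1$. By (P1), $|\sum_k\chi_{ki}\chi_{kj}|\le4\epsilon K$ for $i\ne j$. Summing over the $m$ indices and using Cauchy–Schwarz,
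$$0.32mK\le m|D|+\sum_{k\in D}\sum_i\chi_{ki}\le m|D|+K\sqrt{m+4\epsilon m^2}.$$
Hence
$$|D|\ge\big(0.32-\sqrt{1/m+4\epsilon}\,\big)K\ge0.28K.\tag{10}$$

Now let $u=(\delta\mu,\delta\nu,\Delta,\delta c)$ be nonelementary. Write $D=D(u)$, $\ell_0(b)=\delta\nu-\delta\mu^Tb$ and $\ell_i(b)=(\delta c-\Delta b)_i$. Then $|D\cap F_i|\ge\max\{N_i(\ell_0),N_i(\ell_i)\}$.

If $\ell_0\ne0$, it is a multiple of at most one $r_i$, because the $r_i$ are linearly independent. The other $p-1$ indices give (9) when $m\ge p$, and (10) otherwise. We may therefore assume $\ell_0=0$.

Let $J$ be the set of $i\in[p]$ for which $\ell_i$ is not a multiple of $r_i$. For $j\notin J$, write $\ell_j=\lambda_jr_j$. Symmetry of $\Delta$ gives $\lambda_j\Sigma_{jl}=\lambda_l\Sigma_{jl}$ for $j,l\notin J$, so the $\lambda_j$ are all equal by Assumption 2(iii). Subtracting this multiple of $z$ changes neither $D$ nor $J$, and leaves $u$ nonelementary. Then $\ell_j=0$ for $j\notin J$, and by symmetry every $\ell_i$ involves only coordinates in $J$.

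If $|J|>m$, then (P3) gives (10). If $3\le|J|\le m$, then (P2) gives (9).

Suppose $|J|\le2$. Since $u$ is nonelementary, some $i\in J$ has $(\delta c_i,\Delta_{ii})\ne(0,0)$. By Assumption 2(ii), $\delta c_i-\Delta_{ii}b_{S,i}$ vanishes for at most one $S\ni i$. By (P1), at most $(1/8+\epsilon)K$ studies use that set.

If $J=\{i\}$, then $D$ contains the rest of $F_i$, so $|D|\ge(3/8-2\epsilon)K$. If $J=\{i,j\}$, then $D$ contains the rest of $F_i\setminus F_j$. By (P2) it also contains at least $(1/4-\epsilon)K$ members of $F_j$, so $|D|\ge(3/8-3\epsilon)K$. Both bounds exceed (9). ∎

By (8), the complete design satisfies (P1) and (P2) with $\epsilon=0$ and $m=p$. This proves part (a).

For part (b), take $\epsilon=10^{-4}$ and $K\ge3p$. Choose $\delta\in(0,\epsilon)$ with $2H(\delta)\le\epsilon^2/2$, where $H$ is the binary entropy in nats, and put $m=\lfloor\delta K\rfloor$. By Hoeffding's inequality, (P1) fails with probability $O(p^3e^{-2\epsilon^2K})$.

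*Property (P2).* Suppose $\ell$ involves only coordinates in a set $J$ with $|J|\le m$, and is not a multiple of $r_i$. Project onto these coordinates the vectors $b_{S_k}$, $k\in F_i$, at which $\ell$ vanishes. Their affine hull is empty or a proper subspace of $\mathbb R^J$. It therefore equals the hull $L_G$ generated by some set $G$ of at most $|J|$ studies. Moreover, $N_i(\ell)$ counts the studies in $F_i$ whose projections lie outside $L_G$.

Fix $(i,J,G)$ and condition on the subsets indexed by $G$. We need only consider outcomes for which some such $\ell$ vanishes on $L_G$. By (8), each remaining study is then counted independently with probability at least $1/4$. The count falls below $(1/4-\epsilon)K$ with probability at most
$$\exp\{-2(\epsilon-\delta/4)^2K\}\le e^{-\epsilon^2K}.$$
There are at most $pe^{2H(\delta)K}$ triples $(i,J,G)$, so (P2) fails with probability at most $pe^{-\epsilon^2K/2}$. This argument uses only Assumption 2(i).

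*Property (P3) at a reference point.* Take $\Sigma=I$ and $c=\mathbf 1$. Then $b_S$ is the indicator vector of $S$, and Assumption 2(i) holds. We may therefore assume (P1) and (P2) at this point too.

Suppose $N_i(\ell)<0.16K$ for some $\ell$ that is not a multiple of $r_i=1-b_i$. Subtract a multiple of $r_i$ to remove coordinate $i$ from $\ell$. By (P2), more than $m$ coordinates remain. Form $L_G$ as above, with $J=[p]\setminus\{i\}$ and $|G|<p$. At least
$$(1/2-\epsilon-0.16)K-p\ge0.006K$$
studies outside $G$ have projections in $L_G$.

The Littlewood–Offord theorem of Erdős (1945) implies that an affine function with at least $m$ nonzero slopes vanishes on at most a fraction $m^{-1/2}$ of the Boolean cube. Condition on the subsets indexed by $G$, and take a union bound over $i$, $G$ and the set of other studies falling in $L_G$. The event has probability at most $p\,4^Km^{-0.003K}$. This is at most $e^{-K}$ once $K$ exceeds an absolute constant.

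*Property (P3) at generic points.* Property (P3) says that the vectors $(1,b_{S_k})$, $k\in U$, have rank $p$ whenever $U\subseteq F_i$ and $|F_i\setminus U|<0.16K$. Consider the matrix with rows $(1,b_S^T)$, $S\subseteq[p]$. Its minors are rational functions of $\omega$. Let $\mathcal E_p$ be the union of the zero sets of those minors that do not vanish identically. Outside this null set, every collection of rows has at least the rank it has at the reference point. Hence (P3) carries over.

If $K\ge p/\delta$, then $m\ge p$ and (P3) is not needed. Lemma 2 now gives (6) in both cases for $K$ above an absolute constant. Enlarging $C_0$ covers smaller $K$. ∎

### A.2. The Submodel and the Oracle Variance

Let $g(X,Z)$ be an orthonormal basis of the span of the centered components of $\bar\phi(\cdot\,;\beta_0)$. For $\tau=(\tau_1,\tau_2)$, let $P_\tau$ have parameter $\beta_\tau=\beta_0+\mathcal I^{-1/2}\tau_1$. Let its covariate density relative to $P_0$ be proportional to $2/(1+e^{-2\tau_2^Tg})$, as in van der Vaart (1998, Example 25.16).

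This submodel is differentiable in quadratic mean at zero, with identity information. By Assumption 1(ii) and dominated convergence, $\tau\mapsto(\beta_\tau,\omega_\tau)$ is continuously differentiable. Write $(\dot\beta,\dot\omega)$ for its derivative at zero.

A Taylor expansion shows that the influence function of $(\hat\beta_{\rm MLE},\hat\omega)$ is this derivative times the score of the submodel. Thus
$$\dot\beta\dot\beta^T=\mathcal I^{-1},\qquad\dot\omega\dot\omega^T=W,\qquad\dot\beta\dot\omega^T=BW.\tag{11}$$
By Le Cam's third lemma and contiguity, sequences with $\tau_n=O(n^{-1/2})$ are local.

To compare (3) with the CML variance, take a linearly independent set of the valid moment constraints that spans them all. Let $G$ be their expected Jacobian in $\beta$, $\Omega$ their variance, and $A$ the derivative of their mean in $\omega$. Then $\ker A=\mathcal N$, $AWA^T=\Omega+G\mathcal I^{-1}G^T$ and $BWA^T=\mathcal I^{-1}G^T$. Formula (3) equals
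$$\mathcal I^{-1}-BWA^T(AWA^T)^{-1}AWB^T.$$
When $\Omega$ is invertible, this is $(\mathcal I+G^T\Omega^{-1}G)^{-1}$ by the Woodbury identity.

### A.3. Proof of Theorem 2

Let $\bar\omega_n$ be the point of $L(\omega_n)$ with trace one. Let $\mathcal V_n$ index the $K-s$ most accurate reports, and let $\delta_n=o_p(n^{-1/2})$ be their largest error. The criterion (5) is $O(\delta_n^2)$ at $(\bar\omega_n,\mathcal V_n)$, and hence also at a minimizer $(\omega^\dagger,\mathcal V^\dagger)$. Subtracting the two sets of residuals on $U=\mathcal V_n\cap\mathcal V^\dagger$ gives
$$\sum_{k\in U}\|A_{S_k}(b_k)(\omega^\dagger-\bar\omega_n)\|^2=O(\delta_n^2).$$

The set $U$ omits at most $2s<\min(\kappa,d)$ studies. At the slopes generated by $\omega_0$, the stacked map over $U$ therefore has kernel $\operatorname{span}(z)$. Since $\operatorname{tr}\Sigma_0>0$, this map is injective on perturbations with trace zero.

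The reported slopes in $U$ converge to those generated by $\omega_0$, and there are finitely many sets $U$. The smallest singular value on the trace-zero subspace is thus bounded away from zero with probability tending to one. Hence $\omega^\dagger-\bar\omega_n=o_p(n^{-1/2})$. Under $P_0$ with $\delta_n=0$ the difference is zero, which proves the selection claim.

It follows that $L(\omega^\dagger)$ passes within $o_p(n^{-1/2})$ of $\omega_n$, and its direction converges to that of $z$. With $\Pi$ the projection onto $\operatorname{span}(z)$,
$$\sqrt n(\tilde\omega-\omega_n)=\Pi\sqrt n(\hat\omega-\omega_n)+o_p(1).$$
By (2) and (4), $\sqrt n(\hat\beta-\beta_n)$ converges in distribution to $\zeta+B\Pi\xi\sim N(0,V_*)$. ∎

### A.4. Proof of Theorem 3

Fix $x>0$ and write $\tilde u=\tilde u_{ij}$. For $\sigma=\pm1$, put $\omega_n^\sigma=\omega_0+\sigma x\tilde u/\sqrt n$. By (1), these two points give the same regressions outside $F_i\cap F_j$. Let the studies outside this set report those common values. Split $F_i\cap F_j$ into $G_1$ and $G_{-1}$, each of size at most $\lceil K_{ij}/2\rceil\le s$, and let the studies in $G_\sigma$ report $\theta_{S_k}(\omega_n^\sigma)$. For every population with moments on $L(\omega_n^\sigma)$, all reports outside $G_{-\sigma}$ are valid.

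Define
$$\mathcal H=\{h:\dot\omega h\in\operatorname{span}(z)\},\qquad h_1=\dot\omega^TW^{-1}\tilde u,\qquad\psi=\dot\beta^T\eta.$$
By (11), $h_1$ is a Euclidean unit vector orthogonal to $\mathcal H$, with $\dot\omega h_1=\tilde u$ and $(\psi^Th_1)^2=\Lambda_{ij}$. Also, $\mathcal H$ is the orthogonal sum of $\ker\dot\omega$ and $\operatorname{span}(\dot\omega^TW^{-1}z)$. The projection $\psi_{\mathcal H}$ of $\psi$ onto $\mathcal H$ therefore satisfies $\|\psi_{\mathcal H}\|^2=\eta^TV_*\eta$.

Take $h\in\mathcal H$, with $\dot\omega h=\lambda z$. The line $L(\omega_n^\sigma)$ contains
$$\omega_n^\sigma+\frac{\lambda z(\omega_n^\sigma)}{\sqrt n}=\omega_0+\frac{\dot\omega(h+\sigma xh_1)}{\sqrt n}+O(n^{-1}).$$
Apply the inverse function theorem to the map sending $\tau$ to $\omega_\tau$ and the projection of $\tau$ onto $\ker\dot\omega$. It gives a parameter
$$\tau_n(h,\sigma)=\{h+\sigma xh_1+o(1)\}/\sqrt n$$
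having exactly these moments. The reports are the same for all $(h,\sigma)$, so only the internal sample can distinguish these parameters.

Give $h$ a finitely supported prior on $\operatorname{span}(\psi_{\mathcal H})$, and let $\sigma$ be an independent fair sign. The scaled targets $\sqrt n\,\eta^T(\beta_{\tau_n}-\beta_0)$ converge to $\psi^T(h+\sigma xh_1)$. Clipping an estimator to their bounded range does not increase its loss. For large $M$, the truncation of the loss is then irrelevant.

The Bayes risk is at least the $P_0$-expectation of the minimum, over actions, of the prior-weighted sum of squared errors times likelihood ratios. This minimum is a nonnegative continuous function of the targets and the likelihood ratios. By local asymptotic normality and the portmanteau lemma, the lower limit of the Bayes risks is at least the Bayes risk in the experiment $N(h+\sigma xh_1,I)$.

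By orthogonality, that risk is
$$\varrho\,\|\psi_{\mathcal H}\|^2+\rho(x)\Lambda_{ij},$$
where $\varrho$ is the Bayes risk of the chosen prior for a scalar normal mean with unit variance. The supremum of $\varrho$ over finitely supported priors is the minimax risk, which is one. Taking suprema over the prior and $x$ proves the theorem. ∎

Taking $x=0$ gives $R_s(T)\ge\eta^TV_*\eta$ for every $s\ge0$.

### A.5. Proof of Theorem 4

By Appendix A.4, only the upper bound remains. Take any $\tau_n=O(n^{-1/2})$ and any reports with at most $s$ invalid. It suffices to bound the limiting risk along a further subsequence of each subsequence.

*Step 1: the form of the listed lines.* Let $U$ omit at most $2s$ studies. At $\omega_0$, the kernel of the stacked map over $U$ consists of elementary vectors. Being a linear space, it is either $\operatorname{span}(z)$ or a single $\operatorname{span}(z,u_{ij})$ with $U\cap F_i\cap F_j=\emptyset$. At nearby $\omega$, the kernel contains the corresponding span and cannot have larger dimension. Thus $d>2s$ also at $\omega_n$ for large $n$, and Assumption 2 holds there.

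A listed $\omega'$ agrees with $\omega_n$ on at least $K-2s$ studies, so $\omega'-\omega_n=\lambda z(\omega_n)+\alpha'u_{ij}$ for some pair. The diagonal of $\Sigma'$ is positive, so $1+\lambda>0$. After rescaling, each listed line other than the true line $L(\omega_n)$ has the form $L(\omega_n+\alpha u_{ij})$, with $\alpha\ne0$ and $K_{ij}\le2s$. Call these lines *false*.

*Step 2: at most one false line is nearby.* A false line disagrees with the truth on all of $F_i\cap F_j$. It must therefore reproduce at least $\kappa-s>s/2$ invalid reports in that set.

For a given pair and invalid report, (1) is affine in $\alpha$ and fails at $\alpha=0$. It thus has at most one solution, so there are at most $s\binom p2$ false lines.

Any two false lines reproduce a common invalid report $k$. By the uniqueness just noted, their pairs are different, and both pairs are contained in $S_k$. Write the first pair as $\{i,j\}$, with $j$ outside the second pair. Subtracting row $j$ of their normal equations gives $\alpha b_{k,i}=0$, that is, $b_{S_k,i}(\omega_n+\alpha u_{ij})=0$. By Assumption 2(i) and continuity, this keeps $|\alpha|$ bounded away from zero.

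Along a subsequence, one of two cases therefore holds. Either $\sqrt n|\alpha|\to\infty$ for all false lines, if there are any, or there is exactly one false line, with a fixed pair and $\sqrt n\alpha$ convergent.

*Step 3: distant lines.* The points of a false line are $\omega_n+(\lambda-1)z(\omega_n)+\lambda\alpha u_{ij}$, for $\lambda\in\mathbb R$. Its distance from $\omega_n$ is therefore at least a constant times $\min(1,|\alpha|)$. In the first case, $q_L=\sqrt n\,\hat d_L\to\infty$ in probability for false lines, whereas $q_L=O_p(1)$ for the true line. Each false line changes $\sqrt n\,\tilde\omega$ by at most
$$\{q_L+O_p(1)\}\exp\{-q_L^2/2+O_p(1)\}=o_p(1).$$
The estimator then has limit $N(0,V_*)$, as in Theorem 2.

*Step 4: one nearby line.* In the second case, define $x\in\mathbb R$ by $(I-\Pi)\sqrt n\,\alpha u_{ij}\to-2x\tilde u_{ij}$. After centering at $\omega_n$ and scaling by $\sqrt n$, the projections of $\hat\omega$ onto the two lines converge jointly to $\Pi\xi$ and $\Pi\xi-2x\tilde u_{ij}$.

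Put $N=\langle\xi,\tilde u_{ij}\rangle$. This variable is standard normal and independent of $(\zeta,\Pi\xi)$. The limiting squared distances differ by $4x(x+N)$, so the weight of the false line converges to $\{1-\tanh(x^2+xN)\}/2$. Hence
$$\sqrt n(\hat\beta-\beta_{\tau_n})\xrightarrow{d}\zeta+B\Pi\xi-x\{1-\tanh(x^2+xN)\}B\tilde u_{ij}.$$
The contrast of this limit has second moment $\eta^TV_*\eta+\rho(x)\Lambda_{ij}$. The truncated loss is bounded and continuous, so the upper bound in (7) follows. ∎

### A.6. Proof of Proposition 1

By the normal equations of the internal fit, $\hat\omega$ consists of ordinary sample means and covariances. Let $q$ be the score of the submodel in the direction $h_1$ of Appendix A.4. It equals $\tilde u_{ij}^TW^{-1}$ times the influence function of $\hat\omega$. Thus $q=Q(X)+Yl(X)$, with $Q$ quadratic and $l$ affine, and the covariance of that influence function with $q$ is $\tilde u_{ij}$.

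Suppose $B\tilde u_{ij}=\dot\beta h_1=0$. Then $q$ depends only on $(X,Z)$. Since $Y$ is nondegenerate given $(X,Z)$, we have $l=0$.

Put $b=b_{[p]}$. The influence function of $\hat c-\hat\Sigma b$ is $(X-\mu)\{Y-E(Y\mid X)\}$, which is uncorrelated with $Q(X)$. The slope part of $A_{[p]}(b)\tilde u_{ij}$ is therefore zero. But it is a nonzero multiple of $b_je_i+b_ie_j$, which contradicts Assumption 2(i). ∎
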